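# SCALE SPACE CAUSALITY FOR GAUSSIAN LOCAL FITS WITH CONVEX LOSS, AND A CONVERSE TO SILVERMAN'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of smooths is called *causal* if increasing the bandwidth never creates new features. We show that this property of Gaussian convolution extends to nonlinear estimates. Fit a polynomial locally in one covariate, with Gaussian weights, an arbitrary design and a smooth loss that is bounded below and has positive second derivative. Whenever the fit exists, its leading coefficient solves a heat equation with drift. On the whole real line, its number of peaks, its number of crossings of each level and its total variation are nonincreasing in the bandwidth. The same monotonicity holds, outside a countable set of bandwidths, for all convex losses with a unique minimizer. This covers local logistic, Poisson, Huber and quantile regression, and leads to finite sample lower confidence bounds for the number of features of the true curve. We also show that with any twice continuously differentiable unimodal kernel other than a normal density, a kernel density estimate can have one mode at one bandwidth and arbitrarily many at a larger one. In particular, the conjecture of Chaudhuri and Marron that the Cauchy kernel is causal for density estimation is false.

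## 1 Introduction : Causality in Curve Estimation

A family of curve estimates is easiest to interpret when more smoothing always gives a simpler picture. In computer vision this requirement is known as "causality" [see e.g. Lindeberg (1994)]. Silverman (1981) proved that the number of modes of a Gaussian kernel density estimate is nonincreasing in the bandwidth. Chaudhuri and Marron (2000) built a statistical theory of scale space around this property, and extended it to the Priestley-Chao and Gasser-Müller regression estimates. Each of these estimates is the Gaussian convolution of a fixed measure, and the proofs use the semigroup property and the total positivity of the kernel [see Karlin (1968)].

Scale space inference in regression is carried out with estimates of another kind. SiZer [Chaudhuri and Marron (1999)] uses the slope of a local linear fit. Later versions use local likelihood [Li and Marron (2005)], robust fits [Hannig and Lee (2006)] and local quantiles [Park, Lee and Hannig (2010)]. None of these is a convolution, and the last three are nonlinear in the data, being defined by a separate optimization at each location and bandwidth. Chaudhuri and Marron (2000) cautioned that causality may fail already for Nadaraya-Watson and local polynomial least squares estimates. They presented the heat equation as an alternative to local fitting.

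In this paper we show that Gaussian local fitting is itself governed by a heat equation. The quantity that diffuses is the *leading coefficient* of the fitted polynomial: the level of a local constant fit, the slope of a local linear fit, the curvature of a local quadratic fit, and so on. We deduce causality of this coefficient on the real line, for every degree and every finite design, under either of two conditions on a convex loss. Losses with linear pieces require the exclusion of countably many bandwidths.

For local constant least squares the differential equation is known [see e.g. Tanaka (2026, Section 4.2)]. For least squares of higher degree it can be viewed as an instance of the Wronskian transformations of Crum (1955). Preservation of monotone data by the Nadaraya-Watson estimate, at a fixed bandwidth, was studied by Mukerjee (1988) and Pinelis (2020). Our concern is with general convex losses, where there is no explicit formula and no linear operator to which total positivity could be applied. The passage from a parabolic equation to a count of oscillations on a bounded interval is classical [Sturm (1836), Matano (1982), Angenent (1988)]. The work here lies in finding the equation, in showing that no feature enters from infinity, and in handling fits that jump.

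We then ask whether another kernel could serve in density estimation. Babaud, Witkin, Baudin and Duda (1986) and Yuille and Poggio (1986) characterized the Gaussian kernel by causality for general signals, under regularity conditions on the kernel. For density estimates, Minnotte and Scott (1993) gave examples of failure, and Hall, Minnotte and Zhang (2004) proved failure for classes of compactly supported kernels. Chaudhuri and Marron (2000) conjectured that the Cauchy kernel is causal in this setting, whereas the review of Carreira-Perpiñán (2015) lists it among the kernels that can create modes. We prove that every twice continuously differentiable unimodal kernel that is not normal can turn one mode into any number of modes. No symmetry or moment condition is needed.

Section 2 treats local fits and Section 3 treats density estimates. Section 4 gives statistical consequences. The proofs are in Section 5.

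## 2 The Scale Space Surface of a Local Fit

Let $X_1<\cdots<X_n$ be design points, and let $\rho_i(\eta)$ be the loss incurred by fitting the value $\eta$ at $X_i$. The responses enter only through these functions, and the losses of replicated observations are added together. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, where $0\le p<n$. Put $t=h^2$ and
$$w_i(x,t)=t^{-1/2}\exp\{-(x-X_i)^2/2t\}.$$
The *local fit* at location $x$ and bandwidth $h$ minimizes
$$L(P)=\sum_{i=1}^n w_i(x,t)\,\rho_i\{P(X_i)\}$$
over $P\in\mathcal P_p$. We write $\beta_p(x,t)$ for the coefficient of $u^p$ in the fit $P(u)$. Then $p!\,\beta_p$ estimates the $p$-th derivative of the underlying curve [see Fan and Gijbels (1996)]. We will assume one of the following conditions.

**Condition A1 :** *Each $\rho_i$ is bounded below and three times continuously differentiable, with $\rho_i''>0$. The unweighted sum $\sum_i\rho_i\{P(X_i)\}$ attains its minimum on $\mathcal P_p$.*

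**Condition A2 :** *Each $\rho_i$ is a finite convex function with exactly one minimizer $y_i$.*

Condition A1 covers logistic and Poisson likelihoods whenever the ordinary polynomial regression has a maximum likelihood estimate. Binary responses and zero counts are allowed. The Poisson case includes local likelihood estimates of log densities and log hazards from binned data. With one observation at each design point, Condition A2 covers least squares, $L_r$ losses for $r\ge1$, expectiles, Huber's loss and the quantile loss.

**Theorem 2.1 :** *Under Condition A1 the local fit exists and is unique, and there is a continuous function $b(x,t)$ such that*
$$\frac{\partial\beta_p}{\partial t}=\frac12\frac{\partial^2\beta_p}{\partial x^2}+b\,\frac{\partial\beta_p}{\partial x}.\tag{2.1}$$
*If $p+1<n$ and Condition A1 holds for degree $p+1$ as well, then $\beta_{p+1}$ has the same sign as $\partial\beta_p/\partial x$ everywhere.*

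The drift $b$ depends on the data and is given in (5.3). What matters is that (2.1) has no source term, whatever the design and the loss.

We will state causality in a form that controls the size of features as well as their number. A *zigzag* of a function $g$ consists of points $x_1<\cdots<x_k$ and alternating signs $s_1,\ldots,s_k\in\{-1,1\}$ such that $s_j\{g(x_j)-g(x_{j+1})\}>0$ for $j<k$. We write $g_2\prec g_1$ if, for every zigzag of $g_2$ and every $\delta>0$, there are points $z_1<\cdots<z_k$ with
$$s_j\,g_1(z_j)>s_j\,g_2(x_j)-\delta,\qquad 1\le j\le k .$$
Thus each succession of peaks and valleys of $g_2$ occurs in $g_1$ in the same order, with peaks at least as high and valleys at least as deep, up to $\delta$. The two functions may have different domains, and one of them may be a finite sequence.

Let $S(g)$ denote the number of sign changes of $g$, zeros being ignored. The *number of peaks* of $g$ is the largest number of indices $1<j<k$ with $s_j=1$ in a zigzag, and valleys are counted similarly. If $g_2\prec g_1$, then $S(g_2-c)\le S(g_1-c)$ for every $c$. Also, $g_2$ has no more peaks, no more valleys and no more total variation than $g_1$.

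Under Condition A2, two minimizers of $L$ may have different leading coefficients. We then call $(x,t)$ a *tie*. For each $t$ there are at most countably many ties (Lemma 5.3), and we regard $\beta_p(\cdot,t)$ as a function on the rest of the real line. We now state the main result.

**Theorem 2.2 :** *Assume Condition A1 or Condition A2. There is a countable set $E$ such that*
$$\beta_p(\cdot,t_2)\prec\beta_p(\cdot,t_1)\qquad\text{whenever } 0<t_1<t_2 \text{ and } t_1\notin E .$$
*The set $E$ is empty under Condition A1, and also under Condition A2 if all the losses are strictly convex. In these cases the number of crossings of each level, the numbers of peaks and valleys, and the total variation of $\beta_p(\cdot,h^2)$ on the real line are nonincreasing and right continuous functions of $h$.*

The next theorem traces the features back to the data. Under Condition A2, let $D_j$ be the $p$-th divided difference of $y_j,\ldots,y_{j+p}$ at $X_j,\ldots,X_{j+p}$. This is the coefficient of $u^p$ in the polynomial that interpolates those values.

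**Theorem 2.3 :** *Under Condition A2, we have $\beta_p(\cdot,t)\prec(D_1,\ldots,D_{n-p})$ for every $t>0$. If $x$ is strictly nearer to each of $X_j,\ldots,X_{j+p}$ than to any other design point, then $\beta_p(x,t)\to D_j$ as $t\to0$.*

Two restrictions should be kept in mind. First, features are counted on the whole line, because they can move into a bounded window through its ends.

Second, the results concern the leading coefficient, and they can fail for the others. Take least squares with design $(-1,0,1)$ and responses $(-1,0,9)$. With $s=x/t$ and $a=e^{-1/2t}$, the fitted *value* of the local linear estimate has derivative
$$1+8\,\frac{d}{ds}\left\{\frac{se^s+2as+2a/t}{2\cosh s+4a}\right\}.$$
As $t\to0$, the derivative in $s$ converges uniformly to that of $s/(1+e^{-2s})$, which exceeds $-0.1$ everywhere. As $t\to\infty$, its value at $s=-3$ tends to $-0.132\ldots<-1/8$. So this curve is increasing for small bandwidths, and for large ones it has a peak, located outside the range of the data. The warning of Chaudhuri and Marron is therefore justified for the local linear value. It does not apply to the local linear slope or to the modes of the Nadaraya-Watson estimate.

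## 3 Non-Gaussian Kernels in Density Estimation

Let $K$ be a probability density and $K_h(x)=h^{-1}K(x/h)$. For a sample $X_1,\ldots,X_n$, put
$$\hat f_h(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$
A function is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. Modes are counted as peaks in the sense of Section 2.

**Theorem 3.1 :** *Let $K$ be a twice continuously differentiable unimodal density that is not a normal density. For every integer $m\ge1$ and every $\lambda>1$, there are bandwidths $h_1<h_2<\lambda h_1$ and a continuous, compactly supported density $f$ such that $K_{h_1}*f$ is unimodal and $K_{h_2}*f$ has at least $m$ modes. For independent observations from $f$, with probability one, $\hat f_{h_1}$ is unimodal and $\hat f_{h_2}$ has at least $m$ modes for all large $n$.*

Together with Silverman's theorem, this shows that for twice continuously differentiable unimodal kernels the following statements are equivalent.

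(i) The kernel is a normal density.

(ii) For every sample, the number of modes is nonincreasing in $h$.

(iii) There is a finite bound, valid for all samples, on the number of modes that a unimodal estimate can acquire when $h$ is increased.

The Cauchy, Student, logistic and triweight kernels therefore violate (iii). The theorem says nothing about the height of the new modes. It is consistent with the experience of Chaudhuri and Marron (2000) that violations for the Cauchy kernel are hard to see.

## 4 Some Applications

SiZer makes statements about a theoretical scale space surface, while the user usually wants to know about the true curve $f$. Theorem 2.3 connects the two.

Condition on the design. Define the theoretical surface $\bar\beta_p$ by replacing each $\rho_i(\eta)$ by the expectation of $\rho_i(\eta)-\rho_i(0)$. For least squares, $\bar\beta_p$ is the mean of $\beta_p$, as in Chaudhuri and Marron (2000). A *map* is a rule that uses the data to color some points $(x,h)$ blue (positive) or red (negative). Let $N(h)$ be the number of alternations between blue and red in the row with bandwidth $h$.

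**Theorem 4.1 :** *Suppose that the expected losses are finite and strictly convex with minimizers $f(X_i)$, where $f$ is $p$ times continuously differentiable on $[X_1,X_n]$. Suppose also that, with probability at least $1-\alpha$, every colored point of the map carries the sign of $\bar\beta_p$. Then*
$$Pr\left\{\sup_{h>0}N(h)\le S(f^{(p)})\right\}\ge1-\alpha .$$

No condition on the regularity of the design or on the size of the bias is involved. As an example, let $f(X_i)$ be the $\tau$-th quantile of $Y_i$. Assume that the $Y_i$ are independent with continuous, strictly increasing distribution functions $F_i$, which are otherwise arbitrary. Fix a grid of $M$ points $(x,h)$. At each of them put $a_{il}=w_i(X_i-x)^l$, and let $\mathcal C$ be the set of $P\in\mathcal P_p$ such that
$$\Big|\sum_i a_{il}\,[\tau-1\{Y_i\le P(X_i)\}]\Big|^2\le\frac12\log\frac{2M(p+1)}{\alpha}\,\sum_ia_{il}^2,\qquad 0\le l\le p .$$
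Color the point if $\mathcal C$ is nonempty and the leading coefficients of its members are all positive or all negative.

The theoretical fit $\bar P$ satisfies $\sum_ia_{il}[\tau-F_i\{\bar P(X_i)\}]=0$. By Hoeffding's inequality and the union bound, it belongs to $\mathcal C$ at all grid points with probability at least $1-\alpha$. Hence $\sup_hN(h)$ is a distribution free, finite sample lower confidence bound for the number of turning points ($p=1$) or inflection points ($p=2$) of the true quantile curve.

Theorem 2.2 also provides critical bandwidths in the sense of Silverman (1981). When $E$ is empty, the bandwidths at which $\beta_p$ has at most $k$ sign changes form a half line, possibly empty. The same is true for peaks.

Finally, consider least squares with $n\ge2$. Let $\mu(x)=\sum w_iX_i/\sum w_i$, which increases from $X_1$ to $X_n$. The mass recentred smoother is defined on $(X_1,X_n)$ by $\tilde f_h\{\mu(x)\}=\beta_0(x,h^2)$. Mammen and Marron (1997) studied it as a way of correcting the design bias of the Nadaraya-Watson estimate. The derivatives $t\mu'$ and $t\,\partial\beta_0/\partial x$ are the weighted variance of the design and its weighted covariance with the response. Hence $\tilde f_h'\{\mu(x)\}=\beta_1(x,h^2)$. The relation $\prec$ is unaffected by increasing changes of variable. So this estimate, which reproduces straight lines, is causal for both modes and inflection points on the range of the data.

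## 5 Appendix : The Proofs

In the proofs for Section 2 we write $\beta=\beta_p$, and we add constants to the losses so that $\inf\rho_i=0$. Subscripts $x$ and $t$ denote partial derivatives.

**Proof of Theorem 2.1 :** The unweighted criterion is strictly convex and attains its minimum, so it tends to infinity as $P\to\infty$. The losses are nonnegative, so the same holds for $L$. Therefore $L$ has a unique minimizer $P$. With $R_i=-\rho_i'\{P(X_i)\}$, it is characterized by
$$\sum_iw_iR_iQ(X_i)=0\qquad\text{for all }Q\in\mathcal P_p .\tag{5.1}$$
The Hessian of $L$ is the inner product $\langle Q,Q'\rangle=\sum_iw_i\rho_i''Q(X_i)Q'(X_i)$ on $\mathcal P_p$. Here and below, derivatives of $\rho_i$ are evaluated at $P(X_i)$. By the implicit function theorem, $P$ is twice continuously differentiable in $(x,t)$.

Let $\pi$ be the monic polynomial of degree $p$ orthogonal to all polynomials of lower degree. If $Q\in\mathcal P_p$ has coefficient $q$ at $u^p$, then $\langle\pi,Q\rangle=q\langle\pi,\pi\rangle$. Put
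$$\Gamma=\sum_iw_iR_iX_i^{p+1}.$$
Differentiate (5.1) in $x$, using $(w_i)_x=w_i(X_i-x)/t$. Applying (5.1) once more, we get
$$\langle P_x,Q\rangle=t^{-1}\sum_iw_iR_iQ(X_i)(X_i-x)=q\,\Gamma/t .$$
It follows that
$$P_x=\beta_x\,\pi,\qquad \beta_x=\frac{\Gamma}{t\langle\pi,\pi\rangle}.\tag{5.2}$$
In particular, the whole fit is stationary in $x$ wherever its leading coefficient is.

Let $\mathcal D=\partial_t-\frac12\partial_x^2$. We have $\mathcal Dw_i=0$ and
$$(R_i)_x=-\rho_i''P_x(X_i),\qquad \mathcal DR_i=-\rho_i''\,(\mathcal DP)(X_i)+\tfrac12\rho_i'''P_x(X_i)^2 .$$
Since $\mathcal D(w_iR_i)=w_i\mathcal DR_i-(w_i)_x(R_i)_x$, applying $\mathcal D$ to (5.1) for a fixed $Q$ gives
$$\langle\mathcal DP,Q\rangle=\sum_iw_iQ(X_i)P_x(X_i)\left\{\frac{X_i-x}{t}\,\rho_i''+\frac12\rho_i'''P_x(X_i)\right\}.$$
At a given point $(x,t)$ take $Q=\pi$. The left side becomes $\langle\pi,\pi\rangle\mathcal D\beta$. By (5.2) we obtain (2.1) with
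$$b=\frac1{\langle\pi,\pi\rangle}\sum_iw_i\pi(X_i)^2\left\{\frac{X_i-x}{t}\,\rho_i''+\frac12\rho_i'''\pi(X_i)\beta_x\right\}.\tag{5.3}$$

Now let $P^*$ be the fit of degree $p+1$. If $\Gamma=0$, then $P$ satisfies the equations for degree $p+1$, so $\beta_{p+1}=0$. Otherwise, convexity and (5.1) give $0>L(P^*)-L(P)\ge-\Gamma\beta_{p+1}$. In view of (5.2), this proves the last assertion. □

The first lemma is the classical argument behind the theorems of Sturm and Matano.

**Lemma 5.1 :** *Assume Condition A1. Let $0<t_1<t_2$ and $-A<x_1<\cdots<x_k<A$. Let $s_j$ be alternating signs, and let $c_j$ be levels with $s_j(c_j-c_{j+1})\ge0$ for $j<k$ and $s_j\{\beta(x_j,t_2)-c_j\}>0$ for all $j$. Let $\Pi$ be the path that runs down the left side, along the bottom and up the right side of $[-A,A]\times[t_1,t_2]$. Then there are points $\zeta_1,\ldots,\zeta_k$, occurring in this order on $\Pi$, such that $s_j\{\beta(\zeta_j)-c_j\}>0$.*

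**Proof :** The function $g=e^{-t}s_j(\beta-c_j)$ satisfies $g_t=\frac12g_{xx}+bg_x-g$. Let $O_j$ be the component of $\{g>0\}$ in the closed rectangle that contains $(x_j,t_2)$. The maximum of $g$ on its closure is attained in $O_j$. If $O_j$ did not meet $\Pi$, we would have $g>0$, $g_t\ge0$, $g_x=0$ and $g_{xx}\le0$ at that maximum, contrary to the equation. So a path in $O_j$ joins $(x_j,t_2)$ to a point $\zeta_j\in\Pi$.

The condition on the levels makes $O_j$ and $O_{j+1}$ disjoint. If $\zeta_{j+1}$ preceded $\zeta_j$, the endpoints of the two paths would interlace on the boundary of the rectangle, and the paths would meet. Hence $\zeta_j$ precedes $\zeta_{j+1}$. □

The next lemma prevents features from entering at infinity. Note that for binary or count data the fit can diverge as $|x|\to\infty$.

**Lemma 5.2 :** *Assume Condition A1, and suppose that $\beta$ is not identically equal to $c$. For $0<t_1<t_2$ there is an $A$ such that $\beta(x,t)\ne c$ whenever $|x|\ge A$ and $t\in[t_1,t_2]$.*

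**Proof :** Replacing $\rho_i(\eta)$ by $\rho_i(\eta+cX_i^p)$, we may take $c=0$. Suppose that $\beta(x,t)=0$ along a sequence with $t\in[t_1,t_2]$ and $x\to+\infty$, the other case being symmetric. We pass to subsequences freely.

The fits $P$ have degree less than $p$, so that $P=0$ if $p=0$. The vector $v=(w_iR_i)$ is nonzero. Otherwise $P$ would minimize every loss and be the fit at all $(x,t)$, giving $\beta\equiv0$. Let $v/\|v\|\to v^*$. By (5.1),
$$\sum_iv_i^*Q(X_i)=0\qquad\text{for all }Q\in\mathcal P_p .\tag{5.4}$$
By polynomial interpolation, $v^*$ must therefore have at least $p+2$ nonzero entries.

We may assume that each ratio $\|v\|/w_i$ has a limit in $[0,\infty]$. Since $w_{i+1}/w_i\to\infty$, there is a $k\in\{0,\ldots,n\}$ such that the limit is infinite for $i<k$, positive for $i=k$, and zero for $i>k$. In particular $R_i\to0$ for $i>k$. We will construct a nonzero polynomial $Q$ of degree less than $p$ such that
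$$v_i^*Q(X_i)\le0\quad(i\le k),\qquad v_i^*Q(X_i)\ge0\quad(i>k).\tag{5.5}$$

Suppose first that $\|P\|\to\infty$, and let $P/\|P\|\to Q$. If $i\le k$ and $v_i^*\ne0$, then $R_i$ eventually has the sign of $v_i^*$ and is bounded away from zero. Convexity gives $R_iP(X_i)\le\rho_i(0)$, so $v_i^*Q(X_i)\le0$. If $i>k$ and $Q(X_i)>0$, then $P(X_i)\to+\infty$ while $R_i\to0$. Hence $\rho_i'<0$ everywhere, and $v_i^*\ge0$. The case $Q(X_i)<0$ is similar, so (5.5) holds.

Suppose next that $P\to P_\infty$. The residuals are then bounded, so $v_i^*=0$ for $i<k$. For $i>k$ the value $P_\infty(X_i)$ minimizes $\rho_i$, so $R_i$ has the sign of $(P_\infty-P)(X_i)$. If $P=P_\infty$ infinitely often, $v^*$ would have at most one nonzero entry, which is impossible. Let $Q$ be a limit of $(P_\infty-P)/\|P_\infty-P\|$. It satisfies (5.5) for $i\ne k$, and (5.4) then gives the inequality for $i=k$.

Choose $\xi$ greater than $X_i$ for all $i\le k$ and less than $X_i$ for all $i>k$. The numbers $v_i^*Q(X_i)(X_i-\xi)$ are nonnegative by (5.5), and they sum to zero by (5.4). So $v^*$ is supported on the zeros of $Q$, of which there are fewer than $p$. This is a contradiction. □

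Under Condition A2, let $\rho_i^\epsilon(\eta)=(\rho_i*\kappa_\epsilon)(\eta)+\epsilon\eta^2$, where $\kappa_\epsilon$ is a smooth symmetric density supported in $[-\epsilon,\epsilon]$. These losses satisfy both conditions. They dominate the $\rho_i$, by Jensen's inequality, and converge to them locally uniformly. A superscript $\epsilon$ will mark quantities computed from them.

Call $(P,R)$ an *optimal pair* at $(x,t)$ if each $-R_i$ is a subgradient of $\rho_i$ at $P(X_i)$ and (5.1) holds. The minimizers of $L$ are exactly the polynomials that occur in optimal pairs.

**Lemma 5.3 :** *Assume Condition A2.*

*(a) If $\epsilon\to0$ and $(x,t)\to(x_0,t_0)$, where $(x_0,t_0)$ is not a tie, then $\beta^\epsilon(x,t)\to\beta(x_0,t_0)$.*

*(b) Suppose that along a sequence of points $(x,t)$ we have $w_l/w_i\to0$ whenever $i\in\{j,\ldots,j+p\}$ and $l$ is outside this set. Then $\beta\to D_j$ for any choice of minimizers. Also $\beta^\epsilon\to D_j$ if $\epsilon\to0$ along the sequence.*

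*(c) For each $t$ there are at most countably many ties. There is a countable set $E$ with the following property. If $t_0\notin E$ and $(x_0,t_0)$ is a tie, then on some neighborhood of $x_0$ the functions $\beta^\epsilon(\cdot,t_0)$, for small $\epsilon$, are all increasing or all decreasing. For strictly convex losses there are no ties, and $E$ is empty.*

**Proof :** Each $\rho_i$ tends to infinity in both directions, and $\rho_i^\epsilon\ge\rho_i$. So if $\epsilon\to0$ and $(x,t)\to(x_0,t_0)$, the fits $P^\epsilon$ stay bounded, and therefore so do the residuals $R^\epsilon$. The subgradient inequalities and (5.1) pass to the limit. Thus every limit point of $(P^\epsilon,R^\epsilon)$ is an optimal pair at $(x_0,t_0)$. This proves (a).

For (b), compare the fit with the polynomial that interpolates the minimizers of the losses at $X_j,\ldots,X_{j+p}$. These interpolants stay bounded. The comparison shows that at each of these $p+1$ points the excess of the fitted loss over its minimum tends to zero. Hence the fitted values there tend to $y_j,\ldots,y_{j+p}$, which proves (b).

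For (c), fix for each index set $I$ with $|I|\le p$ a monic polynomial $Q_I$ of degree $p$ that vanishes at $X_i$ exactly when $i\in I$. Consider all functions
$$G(x,t)=\sum_{i\notin I}r_iQ_I(X_i)\,w_i(x,t),$$
where $-r_i$ is the slope of $\rho_i$ on some nondegenerate interval on which $\rho_i$ is affine. This family is countable. Each $r_i$ is nonzero, because $\rho_i$ has a unique minimizer. So $G(\cdot,t)$ is a nonzero analytic function for every $t$, and its zeros are isolated and of finite order. Also $G_t=\frac12G_{xx}$.

At a zero of order $m\ge2$ in $x$, the map $(x,t)\mapsto(\partial_x^{m-2}G,\partial_x^{m-1}G)$ has Jacobian determinant $-\frac12(\partial_x^mG)^2\ne0$. The zeros of order $m$ therefore form a discrete, hence countable, subset of the half plane. Let $E$ be the countable set of all $t$ at which some $G$ has a multiple zero.

Let $(x_0,t_0)$ be a tie, with minimizers $P_1,P_2$ whose leading coefficients differ. The set $I=\{i:P_1(X_i)=P_2(X_i)\}$ has at most $p$ elements. For any optimal pair $(P,R)$ and $l=1,2$,
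$$\sum_iw_i\big[\rho_i\{P_l(X_i)\}-\rho_i\{P(X_i)\}+R_i(P_l-P)(X_i)\big]=0 .$$
All the terms are nonnegative, so all of them vanish. Thus, for $i\notin I$, the loss $\rho_i$ is affine between $P_1(X_i)$ and $P_2(X_i)$ with slope $-R_i$. This cannot happen for strictly convex losses. In general it shows that these $R_i$ are the same for all optimal pairs, and they define a member $G$ of the family. By (5.1), every optimal pair satisfies
$$G(x_0,t_0)=0,\qquad t_0\,G_x(x_0,t_0)=\sum_iw_iR_iX_i^{p+1}.$$
The first identity shows that there are at most countably many ties for each $t_0$. By the second identity and the first paragraph of the proof, $\Gamma^\epsilon(x,t_0)\to t_0G_x(x_0,t_0)$ as $\epsilon\to0$ and $x\to x_0$. This limit is nonzero if $t_0\notin E$, and (5.2) gives the asserted monotonicity. □

**Proof of Theorem 2.2 :** Fix a zigzag of $\beta(\cdot,t_2)$ and write $g_j=\beta(x_j,t_2)$. It suffices to consider $\delta>0$ such that $|g_j-g_{j+1}|>6\delta$ for all $j<k$. Put $c_j=g_j-s_j\delta$.

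Assume Condition A1. By Lemma 5.2, choose $A>\max_j|x_j|$ so that none of the functions $\beta-c_j$ vanishes on the vertical sides of $[-A,A]\times[t_1,t_2]$. Take the points $\zeta_j$ of Lemma 5.1, and move any that lies on a vertical side down to the corner. This does not change the sign of $\beta-c_j$. We obtain $z_1\le\cdots\le z_k$ with $s_j\beta(z_j,t_1)>s_jg_j-\delta$. Consecutive inequalities cannot hold at the same point, so the $z_j$ are strictly increasing, as required.

Now assume Condition A2, and let $t_1$ be outside the set $E$ of Lemma 5.3. By part (b) of that lemma, $\beta^\epsilon(x,t)$ tends to $D_1$ as $x\to-\infty$ and $\epsilon\to0$, uniformly in $t\in[t_1,t_2]$. Similarly it tends to $D_{n-p}$ as $x\to+\infty$. Choose $A>\max_j|x_j|$ so that, for small $\epsilon$, the function $\beta^\epsilon$ varies by less than $\delta$ on each vertical side. By part (a), Lemma 5.1 applies to $\beta^\epsilon$ with the levels $c_j$ when $\epsilon$ is small. Moving points to the corners as before, we get $z_1^\epsilon<\cdots<z_k^\epsilon$ in $[-A,A]$ with
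$$s_j\beta^\epsilon(z_j^\epsilon,t_1)>s_jg_j-2\delta .\tag{5.6}$$
These points form a zigzag whose consecutive values differ by more than $2\delta$. Let $\epsilon\to0$ along a sequence for which every $z_j^\epsilon$ converges.

Consider one of the limits, say $z$. If $(z,t_1)$ is not a tie, part (a) shows that only one index $j$ has this limit, and we put $z_j=z$.

If $(z,t_1)$ is a tie, then by part (c) the functions $\beta^\epsilon(\cdot,t_1)$ are monotone near $z$, say increasing. So at most two indices have the limit $z$, and if there are two, the one with $s_j=-1$ comes first. Choose points $z^-<z<z^+$ that are not ties, that lie in the neighborhood of monotonicity, and that are closer to $z$ than to any other limit. Put $z_j=z^-$ if $s_j=-1$, and $z_j=z^+$ if $s_j=1$. For small $\epsilon$, replacing $z_j^\epsilon$ by $z_j$ can only increase the left side of (5.6). The decreasing case is symmetric.

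We now have points $z_1<\cdots<z_k$, none of which is a tie. By (5.6) and part (a), $s_j\beta(z_j,t_1)\ge s_jg_j-2\delta$. Since $\delta$ is arbitrarily small, $\beta(\cdot,t_2)\prec\beta(\cdot,t_1)$.

Finally, for strictly convex losses the fit is unique and continuous in $t$. Each quantity listed in the theorem is then lower semicontinuous in $t$. A nonincreasing, lower semicontinuous function is right continuous. □

**Proof of Theorem 2.3 :** The second assertion follows from Lemma 5.3(b). The first is trivial if $n=p+1$, so let $n\ge p+2$. It is enough to prove it for the losses $\rho_i^\epsilon$, because $D_j^\epsilon\to D_j$ and $\beta^\epsilon\to\beta$ away from ties. We may therefore assume that both conditions hold.

For $1\le j<n-p$, put $j'=j+p+1$, $m_j=(X_j+X_{j'})/2$ and $\lambda_j=w_{j'}/(w_j+w_{j'})$. Note that $\lambda_j$ is increasing in $x$. Let $P_c\in\mathcal P_p$ have coefficient $c$ at $u^p$ and interpolate $y_i$ at the $p$ points with $j<i<j'$. The functions $\rho_j\{P_c(X_j)\}$ and $\rho_{j'}\{P_c(X_{j'})\}$ are strictly convex in $c$, with minimizers $D_j$ and $D_{j+1}$. So the minimizer $\theta_j(\lambda)$ of
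$$(1-\lambda)\rho_j\{P_c(X_j)\}+\lambda\rho_{j'}\{P_c(X_{j'})\}\tag{5.7}$$
moves continuously and monotonically from $D_j$ to $D_{j+1}$ as $\lambda$ goes from $0$ to $1$.

Partition the line into consecutive intervals $I_j$, with $m_j$ in the interior of $I_j$. Define $\tilde\beta(x,t)=\theta_j\{\lambda_j(x,t)\}$ for $x\in I_j$. Then $\tilde\beta(\cdot,t)\prec(D_1,\ldots,D_{n-p})$. Indeed, send a point of a zigzag lying in $I_j$ to the larger of $D_j,D_{j+1}$ if its sign is positive, and to the smaller otherwise. Monotonicity on each $I_j$ ensures that the order is preserved.

We claim that $\sup_x|\beta(x,t)-\tilde\beta(x,t)|\to0$ as $t\to0$. It suffices to consider sequences with $t\to0$, $x\in I_j$, $x\to x^*\in[-\infty,\infty]$ and $\lambda_j\to\lambda$. If $x^*<m_j$, then $\lambda=0$, and $\beta\to D_j$ by Lemma 5.3(b). If $x^*>m_j$, then $\lambda=1$ and $\beta\to D_{j+1}$.

If $x^*=m_j$, divide all the weights by $w_j+w_{j'}$. Those with $j<i<j'$ then tend to infinity, and those with $i<j$ or $i>j'$ tend to zero. Comparison with a fixed $P_c$ shows that the rescaled criterion stays bounded at the fit. Hence the fitted values tend to $y_i$ for $j<i<j'$. The fit is bounded, because one of the rescaled weights at $X_j$ and $X_{j'}$ is at least $1/2$. The same comparison, made for every $c$, shows that each limit of the fit minimizes (5.7). So $\beta\to\theta_j(\lambda)$, and the claim follows.

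By Theorem 2.2, a zigzag at any given scale can be transferred, with arbitrarily small loss, to an arbitrarily small $t$. By the claim it can then be transferred to $\tilde\beta(\cdot,t)$, and from there to the sequence $(D_j)$. □

**Proof of Theorem 3.1 :** We use three standard facts [see Katznelson (2004) for the first two and Lukacs (1970, Chapter 7) for the third].

- Wiener's lemma: if the Fourier transform of an integrable function has no zero on a compact interval, its reciprocal agrees there with the transform of an integrable function.
- The Paley-Wiener theorem: a bounded continuous function has spectrum in $[-\Omega,\Omega]$ if and only if it extends to an entire function of exponential type at most $\Omega$.
- Marcinkiewicz's theorem: a characteristic function that equals the exponential of a polynomial near the origin is that of a normal or degenerate law.

Translating $K$ only translates each estimate, so we take $0$ to be a mode of $K$. Unimodality implies that $K'$ and $\Lambda(x)=-K(x)-xK'(x)$ are integrable. Since $\partial K_h(x)/\partial h=h^{-2}\Lambda(x/h)$, we have
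$$K_h=K+(h-1)\Lambda+o(h-1)\quad\text{in }L_1\text{ as }h\to1 .$$
Let $k$ be the Fourier transform of $K$. The expansion shows that the transform of $\Lambda$ is $\xi k'(\xi)$ for $\xi\ne0$, and is zero at the origin.

Choose $\Omega>0$ so that $k$ has no zero on $[-2\Omega,2\Omega]$. Let $J$ be a real integrable function whose transform is $1/k$ on that interval, and put $T=\Lambda*J$. If $u$ is bounded with spectrum in $[-\Omega,\Omega]$, then $g=J*u$ satisfies
$$K*g=u,\qquad K_h*g=u+(h-1)\,T*u+o(h-1)\tag{5.8}$$
uniformly on the line.

*Step 1 : the operator $T$ is not local.* Let $\mathcal B$ be the space of real functions whose Fourier transforms are smooth and compactly supported in $(-\Omega,\Omega)$. We claim that some $v\in\mathcal B$ satisfies
$$v(0)=v'(0)=\cdots=v^{(2m)}(0)=0,\qquad (T*v)(0)\ne0 .$$
Otherwise the functional $v\mapsto(T*v)(0)$ would be a linear combination of $v(0),\ldots,v^{(2m)}(0)$ on $\mathcal B$. The transform of $T$, which is $\xi k'(\xi)/k(\xi)$, would then be a polynomial on $(-\Omega,\Omega)$ that vanishes at $0$. So $\log k$ would be a polynomial there, and $K$ would be normal. This proves the claim.

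*Step 2 : splitting a zero of high order.* Take a strictly positive $\omega\in\mathcal B$, for instance the Gaussian convolution of a nonzero square belonging to $\mathcal B$. Put $\psi(x)=\int_0^xy^{2m}\omega(y)\,dy$. Then $\psi(x)/x^{2m+1}$ extends to a continuous positive function, and $v/\psi$ is bounded. For a suitable small $\epsilon$, the function $u_0=-(\psi+\epsilon v)$ therefore has the following properties.

- It is bounded, with spectrum in $[-\Omega,\Omega]$.
- The ratio $u_0(x)/x^{2m+1}$ is negative everywhere, including at $0$.
- It has a positive limit at $-\infty$ and a negative limit at $+\infty$.
- The number $(T*u_0)(0)$ is nonzero. Denote its sign by $\sigma$.

For $\delta>0$ and $\eta\ge0$, define
$$u(x)=u_0(x)\,x^{-2m}\prod_{j=1}^m\{(x-\sigma j\delta)^2+\eta^2\}.$$
The functions $u_0(x)/x^l$, $1\le l\le2m$, are entire of exponential type at most $\Omega$ and vanish at $\pm\infty$. Hence $u$ is bounded, has spectrum in $[-\Omega,\Omega]$, and has the same limits at infinity as $u_0$. Also $u\to u_0$ uniformly as $\delta,\eta\to0$.

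First take $\eta=0$. Fix $\delta$ so small that $T*u$ has sign $\sigma$ at each of the zeros $\sigma j\delta$, $1\le j\le m$. At the points $\sigma(j\pm\frac12)\delta$, the function $u$ has sign $-\sigma$. By (5.8) there is an $h_2\in(1,\lambda)$ such that $K_{h_2}*g$ strictly alternates in sign on these $2m+1$ points. It thus passes from positive to negative at least $m$ times.

Now take $\eta>0$ so small that these signs persist. Then $K*g=u$ has a single zero, at the origin, and this zero is simple. Put $h_1=1$.

*Step 3 : passing to a density.* The function $g$ is bounded and continuous. It has the same limits at infinity as $u$, because $\int J=1$. Choose $c,r_0>0$ with $g\ge c$ on $(-\infty,-r_0]$ and $g\le-c$ on $[r_0,\infty)$. For large $A$ there is a unique $B>r_0$ with $\int_{-A}^Bg=0$, and $B\to\infty$ as $A\to\infty$. Define $F(x)=\int_{-A}^xg$ on $[-A,B]$, and $F=0$ elsewhere. For large $A$, the function $F$ is continuous and nonnegative, and
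$$(K_h*F)'=K_h*(g\,1_{[-A,B]}).$$
Since $K$ and $K'$ are integrable, this function and its derivative converge to those of $K_h*g$, uniformly on compact sets, as $A\to\infty$.

For $r>r_0$ and $-A\le x\le-r$,
$$(K*F)'(x)\ge c\int_{r_0-r}^0K-\|g\|_\infty\int_{-\infty}^{r_0-r}K .$$
The right side is positive for a large $r$ that does not depend on $A$. In the same way, $(K*F)'$ is negative on $[r,B]$. Fix such an $r$, and then take $A$ large. On $[-A,B]$, the function $(K*F)'$ then has exactly one zero, which is simple, and $(K_{h_2}*F)'$ retains the alternating signs of Step 2. Let $f=F/\int F$.

By unimodality of $K$, its convolution with any probability measure on $[-A,B]$ is nondecreasing to the left of $-A$ and nonincreasing to the right of $B$. So $K*f$ is unimodal, while $K_{h_2}*f$ has at least $m$ modes.

With probability one, the empirical distribution of a sample from $f$ converges weakly to the law with density $f$. Since $K''$ is continuous, $\hat f_h'$ and $\hat f_h''$ then converge uniformly on $[-A,B]$ to the corresponding derivatives of $K_h*f$, for $h=1$ and $h=h_2$. Both the single simple zero and the strict alternation persist for all large $n$. □

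**Proof of Theorem 4.1 :** On the event that all the colors are correct, $N(h)\le S\{\bar\beta_p(\cdot,h^2)\}$ for every $h$. By Theorem 2.3, this is at most the number of sign changes of the $p$-th divided differences of $f(X_1),\ldots,f(X_n)$. For $p=0$ that number is clearly at most $S(f)$. For $p\ge1$, the divided differences are positive multiples of the integrals of $f^{(p)}$ against consecutive B-splines. The B-splines form a totally positive system, so these integrals have at most $S(f^{(p)})$ sign changes [Karlin (1968, Chapters 5 and 10)]. □
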